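\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\VC}{\mathrm{VC}}
\newcommand{\dens}{\mathrm{dens}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\myparagraph}[1]{\medskip\noindent\textbf{#1}.}

\title{Sample Compression Is Not Bounded by VC Density}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Sample Compression conjecture predicts that the samples of a class of VC dimension $d$ can be recovered from $O(d)$ of their examples. When a bounded amount of side information is free, the standard reason that examples are needed at all is a count: a scheme keeping $k$ examples allows only $O(m^k)$ labelings of $m$ points, so $k$ is at least the VC density. For maximum classes this count gives the exact answer. We show that in general no function of the VC density bounds the number of examples. For every $d\ge3$ we construct a class of VC dimension at most $d$, with at most $m^{2+o(1)}$ labelings of any $m$ points, for which $d$ examples suffice and $d-2$ do not. The lower bound holds for arbitrary reconstruction functions, even if they receive $\varepsilon m$ bits of side information and may err on fewer than $\varepsilon m$ examples, where $\varepsilon>0$ depends only on $d$. It follows that a stable formula of VC density at most two can need arbitrarily many parameters to define its types over finite sets, in every expansion of its structure. We also give classes of VC density at most one that embed in no finite union of maximum classes of VC dimension below $d$. The conjecture itself remains open.
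\end{abstract}

\section{Introduction}

A concept class of VC dimension $d$ labels $m$ points in at most $\sum_{i\le d}\binom mi$ ways~\cite{VC71,S72,SS72}. The true exponent of growth, called the \emph{VC density}, can be much smaller than $d$. Many applications of VC theory use nothing about a class except this growth rate.

Maximum classes are those that attain the bound, so for them dimension and density agree. They are also the model case for sample compression: Floyd \& Warmuth~\cite{FW95} showed that their samples can be recovered from $d$ examples. The Sample Compression conjecture~\cite{LW86,FW95} asks for schemes of size $O(d)$ for all classes. Rubinstein, Rubinstein \& Bartlett~\cite{RRB14} studied the plan of proving it by embedding a given class into a maximum one. They bounded the cost of embedding by the deficiency of the class, and pointed to classes of growing deficiency as the remaining difficulty. Chase \emph{et al.}~\cite{CCHMY24} later showed that embedding can increase the dimension exponentially. General upper bounds have come from other methods: $2^{O(d)}$ by Moran \& Yehudayoff~\cite{MY16}, $O(d^2\log^2d)$ by Cai \emph{et al.}~\cite{Cai26}, and $O(d^2)$ in preprints of Li and of Huang \& Lu, as reported in~\cite{ZRL26}.

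A scheme spends two resources, examples and bits. We ask what determines the number of examples when any bounded number of bits is free. Call this number the \emph{kernel number} $\kappa(C)$ of the class $C$. Counting messages on one side, and using the results above on the other, gives
\[
\dens(C)\ \le\ \kappa(C)\ \le\ O\bigl(\VC(C)^2\bigr).
\]
There are reasons to look to the left-hand side for the truth. It is exact for maximum classes on infinite domains. Like the density, and unlike the dimension, $\kappa$ vanishes on finite classes and does not increase under finite unions. For families definable in o-minimal structures, Johnson \& Laskowski~\cite{JL10} bounded $\kappa$ by the number of parameters, however large the VC dimension is. Aschenbrenner \emph{et al.}~\cite{ADHMS16} obtained bounds on VC density in many theories by constructing definable schemes with few examples. If $\kappa$ were bounded by a function of the density, then the classes furthest from maximum would be the easiest to compress.

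Our main result, Theorem~\ref{thm:main}, shows that there is no such function. For every $d\ge3$ there is a class with
\[
\dens(C)\le2,\qquad \VC(C)\le d,\qquad d-1\le\kappa(C)\le d.
\]
Thus a class that grows at essentially the rate of intervals on a line can need, to within one, as many examples as a maximum class of dimension $d$. The failure below $d-1$ examples is severe. The labels of a sample of size $m$ carry only $O(\log m)$ bits, yet $d-2$ examples and $\varepsilon m$ bits do not recover them even approximately.

The closest earlier separations restrict the reconstruction function or leave the setting of total binary classes. For schemes definable in a given structure, Guingona \& Hill~\cite{GH11} note that the number of parameters need not equal the VC density, and ask for a modified rank that does correspond to it. Corollary~\ref{cor:udtfs} shows that permitting arbitrary expansions of the structure does not give one. Lower bounds are known for proper schemes~\cite{HS26} and have been announced for stable schemes~\cite{BCIM26}. Partial classes~\cite{AHHM21} and multiclass classes~\cite{P24} can be learnable and have no bounded scheme. Here the class is total and binary, and the reconstruction function is arbitrary.

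The construction combines three known objects. The first is a tournament in which any $k$ players are beaten by a common player~\cite{E63}. It arranges that any $k$ examples leave part of the sample undetermined, while a set of points sees at most one undetermined part at a time. The second is a hypergraph of large girth~\cite{EH66}, which with random labels makes that part impossible to guess. The third is a finite group without short cycles of cosets, due to Otto~\cite{O12}, which keeps the class sparse. The idea of using such locally acyclic finite complexes for counterexamples in learning theory is due to Brukhim \emph{et al.}~\cite{BCDMY22}, who used the complexes of Januszkiewicz \& \'Swi\k{a}tkowski~\cite{JS03} to separate two multiclass dimensions.

We neither prove nor refute the Sample Compression conjecture, and our classes satisfy it. What we rule out is its strengthening from dimension to density, in any quantitative form.

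\myparagraph{Organisation} Section~\ref{sec:background} gives definitions and the results we quote. Section~\ref{sec:cliques} bounds the number of cliques in graphs without short induced cycles, and Sect.~\ref{sec:samples} builds sparse families of samples that no single hypothesis fits. The main theorem is proved in Sect.~\ref{sec:main}. Section~\ref{sec:embed} treats embeddings, and Sect.~\ref{sec:conc} concludes.

\section{Background and Definitions}\label{sec:background}

A \emph{concept class} on a domain $X$ is a set $C\subseteq\{0,1\}^X$. We identify each concept with the set of points that it labels $1$, and write $[n]=\{1,\dots,n\}$.

\subsection{Special Concept Classes}

The \emph{traces} of $C$ on a finite set $U\subseteq X$ are the sets $c\cap U$ with $c\in C$. The set $U$ is \emph{shattered} if all of its subsets are traces, and $\VC(C)$ is the largest size of a shattered set.

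\begin{definition}
Let $\Pi_C(m)$ be the largest number of traces of $C$ on a set of at most $m$ points. The \emph{VC density} $\dens(C)$ is the infimum of the $\delta\ge0$ for which $\Pi_C(m)=O(m^\delta)$.
\end{definition}

A class of VC dimension $d$ is \emph{maximum} if it has exactly $\sum_{i\le d}\binom{|U|}{i}$ traces on every finite $U$. The \emph{Littlestone dimension} of $C$ equals the least worst-case number of mistakes of a deterministic online learner on sequences labelled by a concept of $C$~\cite{L88}.

\subsection{Coset Graphs}

Let $G$ be a group generated by involutions indexed by a finite set $\Sigma$. For $\alpha\subseteq\Sigma$, let $G[\alpha]$ be the subgroup generated by the involutions indexed by $\alpha$.

\begin{definition}
A \emph{coset cycle} of length $\ell\ge2$ is a cyclic sequence $(g_i,\alpha_i)_{i\in\Z_\ell}$, with $g_i\in G$ and $\alpha_i\subseteq\Sigma$, such that for every $i$
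\[
g_{i+1}\in g_iG[\alpha_i]
\qquad\text{and}\qquad
g_iG[\alpha_{i-1}\cap\alpha_i]\,\cap\, g_{i+1}G[\alpha_i\cap\alpha_{i+1}]=\emptyset .
\]
The group is \emph{$N$-acyclic} if it has no coset cycle of length at most $N$.
\end{definition}

Otto showed that every finite group generated by involutions is a quotient of a finite $N$-acyclic group on the same generators. We need only the following case.

\begin{theorem}[Otto~\cite{O12,O18}]\label{thm:otto}
For every finite set $\Sigma$ and every $N\ge2$ there is a finite $N$-acyclic group $G$, generated by involutions indexed by $\Sigma$, with a homomorphism $G\to\Z_2^\Sigma$ that takes each generator to the corresponding basis vector.
\end{theorem}

In such a group
\begin{equation}\label{eq:intersect}
G[\alpha]\cap G[\beta]=G[\alpha\cap\beta]\qquad\text{for all }\alpha,\beta\subseteq\Sigma .
\end{equation}
Indeed, if $g$ belonged to the left side but not to the right, then $(1,\alpha),(g,\beta)$ would be a coset cycle of length two.

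\begin{definition}
Let $(\alpha_y)_{y\in E}$ be a finite family of subsets of $\Sigma$. Its \emph{coset graph} has as \emph{nodes} the pairs
\[
v_y(g)=\bigl(y,\ gG[\alpha_y]\bigr),\qquad y\in E,\ g\in G .
\]
Two distinct nodes are adjacent if their cosets intersect.
\end{definition}

For each $g$ the nodes $v_y(g)$, $y\in E$, form a clique.

\subsection{The Sample Compression Conjecture}

A \emph{sample} is a finite set of labelled points, with no point repeated. It is \emph{realisable} if some concept of $C$ agrees with all of its labels.

\begin{definition}
A \emph{$(k,b)$-message} for a sample $S$ consists of a sequence of at most $k$ labelled examples from $S$ and a string of at most $b$ bits. A \emph{reconstruction function} is any map $\rho$ from messages to $\{0,1\}^X$. It is a \emph{$(k,b)$-scheme} for $C$ if every realisable sample $S$ has a $(k,b)$-message $\mu$ such that $\rho(\mu)$ agrees with $S$. The \emph{kernel number} $\kappa(C)$ is the least $k$ such that $C$ has a $(k,b)$-scheme for some finite $b$.
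\end{definition}

The conjecture states that there is always a scheme with $k+b=O(\VC(C))$. The samples on a fixed set of $m$ points have at most $(2m+1)^k2^{b+1}$ messages between them, which proves $\dens(C)\le\kappa(C)$.

\section{Bounding the Number of Cliques of a Coset Graph}\label{sec:cliques}

Both of our bounds on VC density come from the following count.

\begin{proposition}\label{prop:cliques}
For every $n\ge1$ there is a constant $K_n$ with the following property. Let $R\ge1$, let $G$ be $(2R+1)$-acyclic, and let $\Gamma$ be the coset graph of a family of $n$ subsets of the generators. Then any set of at most $m$ nodes of $\Gamma$ contains at most $K_n\,m^{1+(n-1)/R}$ nonempty cliques.
\end{proposition}

It matters that $K_n$ depends neither on $R$ nor on the number of generators. We first find a vertex of small degree in any graph without short induced cycles. Put $a_1=0$ and $a_n=2n(1+a_{n-1})$ for $n\ge2$.

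\begin{lemma}\label{lem:degree}
Let $\Gamma$ be a nonempty graph with at most $m$ vertices, no clique of more than $n$ vertices, and no induced cycle of length $\ell$ with $4\le\ell\le2R+1$. Then $\Gamma$ has a vertex of degree at most $a_nm^{1/R}$. Consequently its vertices can be ordered so that each has at most $a_nm^{1/R}$ later neighbours.
\end{lemma}

\begin{proof}
The hypotheses pass to induced subgraphs, so the second assertion follows from the first. We prove the first by induction on $n$. For $n=1$ there are no edges. Let $n\ge2$ and $x=m^{1/R}\ge1$, and suppose that every degree exceeds $a_nx$.

Fix a root, and let $L_i$ be the set of vertices at distance $i$ from it. The \emph{parents} of $v\in L_i$ are its neighbours in $L_{i-1}$. Let $1\le i\le R$. Two distinct vertices $p,p'\in L_{i-1}$ are joined by a path of length at most $2(i-1)$ whose interior lies in $L_0\cup\dots\cup L_{i-2}$. Let $P(p,p')$ be a shortest path between them with interior in that set. It is induced, and its interior has no neighbour in $L_i$.

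Any two parents $p,p'$ of a vertex $v\in L_i$ are adjacent. Otherwise $v$ and $P(p,p')$ would form an induced cycle of length between $4$ and $2i$. So $v$ has at most $n$ parents.

Any two adjacent vertices $v,v'\in L_i$ have a common parent. Otherwise choose a parent $p$ of $v$ and a parent $p'$ of $v'$. Then $v$, $P(p,p')$ and $v'$ would form an induced cycle of length between $4$ and $2i+1$.

Hence every edge inside $L_i$ lies among the children of a single vertex. The children of a vertex contain no clique of size $n$, so by induction they span at most $a_{n-1}x$ edges per child. Each vertex is a child at most $n$ times. Thus $L_i$ spans at most $na_{n-1}x|L_i|$ edges.

Now sum the degrees in a nonempty layer $L_i$ with $0\le i<R$. Counting edges to the previous layer, inside the layer and to the next layer, we obtain
\[
2n(1+a_{n-1})x\,|L_i|\ <\ n|L_i|+2na_{n-1}x\,|L_i|+n|L_{i+1}| .
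\]
So $|L_{i+1}|>(2x-1)|L_i|\ge x|L_i|$. Therefore $|L_R|>x^R=m$, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cliques}]
Distinct nodes with the same index $y$ have disjoint cosets, so a clique has at most $n$ nodes.

Suppose that nodes $(y_i,Z_i)$, $i\in\Z_\ell$, form an induced cycle with $4\le\ell\le2R+1$. Write $\beta_i=\alpha_{y_i}$ and choose $g_i\in Z_{i-1}\cap Z_i$. Then $g_{i+1}\in Z_i=g_iG[\beta_i]$, and
\[
g_iG[\beta_{i-1}\cap\beta_i]\subseteq Z_{i-1},\qquad
g_{i+1}G[\beta_i\cap\beta_{i+1}]\subseteq Z_{i+1}.
\]
The nodes numbered $i-1$ and $i+1$ are distinct and not adjacent, so $Z_{i-1}\cap Z_{i+1}=\emptyset$. Thus $(g_i,\beta_i)$ is a coset cycle of length $\ell$, which is impossible.

Lemma~\ref{lem:degree} therefore applies to the subgraph induced on the given nodes. In the order it provides, a nonempty clique consists of its first node and at most $n-1$ later neighbours of that node. There are at most $m(1+a_nm^{1/R})^{n-1}$ such sets, so we may take $K_n=(1+a_n)^{n-1}$.
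\end{proof}

\section{Sparse Families of Samples}\label{sec:samples}

We next build the part of a sample that the reconstruction function will have to guess. A \emph{cycle} of length $\ell\ge2$ in a hypergraph consists of distinct vertices $\xi_i$ and distinct edges $e_i$, $i\in\Z_\ell$, with $\xi_i,\xi_{i+1}\in e_i$. We use the following standard consequence of the theorem of Erd\H{o}s \& Hajnal~\cite{EH66}. For all $M\ge2$, $N$ and $\Delta$ there is a finite $M$-uniform hypergraph that has no cycle of length at most $N$ and has at least $\Delta$ times as many edges as vertices.

\begin{lemma}\label{lem:samples}
For all $M\ge2$ and $R\ge1$ there are a finite set $\Xi$, an integer $h\ge1$, and samples $T_s$, $s\in\Z_2^h$, each consisting of $M$ labelled points of $\Xi$, with the following properties. Here $P_s$ is the set of points labelled $1$ in $T_s$.
\begin{enumerate}
\item[(a)] If $s\ne s'$, then $|P_s\cap P_{s'}|\le1$.
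\item[(b)] The sets $P_s$ have at most $6u^{1+1/R}$ traces on any set of $u\ge1$ points.
\item[(c)] For every $f:\Xi\to\{0,1\}$, the fraction of $s$ for which $f$ makes fewer than $M/4$ errors on $T_s$ is at most $2e^{-M/8}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $p=e^{-M/8}$. Take an $M$-uniform hypergraph on a set $\Xi$ with no cycle of length at most $2R+1$ and with at least $6|\Xi|/p$ edges. Discard at most half of the edges so that their number is a power of two, $Q=2^h\ge3|\Xi|/p$. Index the edges by $\Z_2^h$, and obtain $T_s$ by labelling the points of edge $s$. Properties (a) and (b) hold for every choice of labels.

Property (a) holds because there is no cycle of length two. For (b), fix a set $U$ of $u$ points. From each $P_s$ with $|P_s\cap U|\ge2$ choose a pair of points in $P_s\cap U$. By (a) these pairs are distinct. They form a graph on $U$ with no cycle of length at most $2R+1$, since such a cycle would be a cycle of the hypergraph. By Lemma~\ref{lem:degree} with $n=2$, this graph has at most $4u^{1+1/R}$ edges. There are at most $u+1$ traces with fewer than two points, which gives (b).

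For (c), choose all labels independently and uniformly, separately for each edge. Fix $f$. By Hoeffding's inequality, $f$ makes fewer than $M/4$ errors on a given $T_s$ with probability at most $p$. These events are independent for different $s$. By Chernoff's bound, more than $2pQ$ of them occur with probability at most $e^{-pQ/3}\le e^{-|\Xi|}$. There are only $2^{|\Xi|}$ functions $f$, so some choice of labels satisfies (c).
\end{proof}

\section{Incompressible Classes of Small Density}\label{sec:main}

\begin{theorem}\label{thm:main}
For every $d\ge3$ there are a class $C$ on a countable domain and a constant $\varepsilon>0$ with the following properties.
\begin{enumerate}
\item[(i)] $\dens(C)\le2$.
\item[(ii)] $C$ has VC dimension at most $d$, Littlestone dimension at most $2d-1$, and a $(d,0)$-scheme.
\item[(iii)] For every reconstruction function $\rho$ there are arbitrarily large $m$ and realisable samples $S$ of size $m$ such that, for every $(d-2,\lfloor\varepsilon m\rfloor)$-message $\mu$ for $S$, the hypothesis $\rho(\mu)$ makes at least $\varepsilon m$ errors on $S$.
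\end{enumerate}
In particular $d-1\le\kappa(C)\le d$.
\end{theorem}

\begin{proof}
Put $k=d-2$. We construct the class and then verify the three properties in turn.

\myparagraph{The Tournament} By a theorem of Erd\H{o}s~\cite{E63}, there is a tournament on a finite set $E$ of $n>k$ \emph{players} in which, for any $k$ players, some other player beats all of them. A \emph{captain} of a set of players is a member who beats all the other members. A set has at most one captain, and every member who is not the captain is beaten by some member. A \emph{team} is a set of $k+1$ players that has a captain. By the choice of the tournament, any set of at most $k$ players is contained in a team whose captain lies outside that set.

\myparagraph{Construction of $C$} Fix $M\ge2$. Apply Lemma~\ref{lem:samples} with $R=M$ to obtain $\Xi$, $h$ and the samples $T_s$. Let
\[
\Sigma=\{(\gamma,i):\gamma\text{ a team},\ i\in[h]\},\qquad
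\alpha_y=\{(\gamma,i)\in\Sigma:y\in\gamma\}\quad(y\in E).
\]
Let $G$ be the $(2M+1)$-acyclic group of Theorem~\ref{thm:otto}, and let $V$ be the set of nodes of the coset graph of $(\alpha_y)_{y\in E}$.

For each player $y$ there is a homomorphism $s_y:G\to\Z_2^h$ that takes the generator $(\gamma,i)$ to the $i$th basis vector if $y$ is the captain of $\gamma$, and to zero otherwise. It is obtained by composing $G\to\Z_2^\Sigma$ with a linear map.

The domain is $X_M=V\times\Xi$. We say that the point $(v,\xi)$ lies \emph{over} the node $v$. For $g\in G$ define the concept
\[
c_g=\bigcup_{y\in E}\ \{v_y(g)\}\times P_{s_y(g)},
\]
and let $C_M=\{c_g:g\in G\}$. Let $S_g$ be the sample obtained by placing a copy of $T_{s_y(g)}$ over $v_y(g)$ for each $y\in E$. It has $nM$ points and is realised by $c_g$.

Finally, let $X$ be the disjoint union of the sets $X_M$, and let $C$ be the union of the classes $C_M$. Each concept is zero outside its own $X_M$. The same tournament is used for every $M$.

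\myparagraph{What the Nodes Determine} We record two facts about $g,g'\in G$.
\begin{enumerate}
\item[(F1)] If $t$ beats $y$ and $v_t(g)=v_t(g')$, then $s_y(g)=s_y(g')$.
\item[(F2)] If $v_y(g)=v_y(g')$ for $k+2$ players $y$, then $g=g'$.
\end{enumerate}
For (F1), note that $y$ is not the captain of any team containing $t$. So $s_y$ vanishes on $G[\alpha_t]$, which contains $g^{-1}g'$. For (F2), no team contains $k+2$ players, so the corresponding sets $\alpha_y$ have empty intersection. By~\eqref{eq:intersect}, $g^{-1}g'$ lies in the trivial group $G[\emptyset]$.

\myparagraph{Computing VC Density} Let $U\subseteq X_M$ have $m\ge1$ points, and let $W$ be the set of nodes over which they lie. For $g\in G$ the set
\[
F_g=W\cap\{v_y(g):y\in E\}
\]
is a clique. If it is empty, then $c_g\cap U$ is empty.

Fix a nonempty clique $F$, and consider all $g$ with $F_g=F$. The trace $c_g\cap U$ lies over $F$, and its part over the node of player $y$ depends only on $s_y(g)$. Suppose that $y$ is not the captain of the set of players of $F$. Then $y$ is beaten by one of those players, so by (F1) the value $s_y(g)$ is the same for all these $g$. Hence the trace can vary over at most one node. By Lemma~\ref{lem:samples}(b) it takes at most $6m^{1+1/M}$ values. Summing over $F$ with Proposition~\ref{prop:cliques} gives
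\begin{equation}\label{eq:growth}
\Pi_{C_M}(m)\ \le\ 1+6K_n\,m^{2+n/M}\ \le\ 7K_n\,m^{2+n/M}.
\end{equation}

Now fix $\eta>0$, and let $U\subseteq X$ have $m$ points, of which $m_M$ lie in $X_M$. The classes $C_M$ with $M<n/\eta$ are finite and finite in number, so they contribute a bounded number of traces. By~\eqref{eq:growth}, the others contribute at most
\[
\sum_M7K_n\,m_M^{2+\eta}\ \le\ 7K_n\,m^{2+\eta}
\]
nonempty traces. Thus $\Pi_C(m)=O(m^{2+\eta})$ for every $\eta>0$, which is (i).

\myparagraph{Compression to $d$ Examples} For a subset $A$ of a concept, let $\overline A$ be the intersection of all concepts of $C$ that contain $A$. We claim that there is a set $A_0\subseteq A$ with $|A_0|\le k+2$ and $A\subseteq\overline{A_0}$.

We may assume that $A$ is nonempty, say $A\subseteq c_g\in C_M$. Let $F$ be the set of nodes over which $A$ lies. If $|F|\ge k+2$, choose one point of $A$ over each of $k+2$ nodes. By (F2), the only concept containing these points is $c_g$.

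If $|F|\le k+1$, choose one point of $A$ over each node of $F$. If the players of $F$ have a captain, and $A$ has a second point over the captain's node, choose such a point too. Let $c_{g'}$ contain the chosen set $A_0$. Then $v_y(g')=v_y(g)$ for every player $y$ of $F$. If $y$ is not the captain, then $s_y(g')=s_y(g)$ by (F1). If $y$ is the captain, then either the only point of $A$ over its node belongs to $A_0$, or $s_y(g')=s_y(g)$ by Lemma~\ref{lem:samples}(a). So $A\subseteq c_{g'}$, which proves the claim.

To compress a sample realised by $c$, let $A$ be its set of positive points, send $A_0$, and reconstruct $\overline{A_0}$. Since $A\subseteq\overline{A_0}\subseteq c$, this is a $(d,0)$-scheme. A set $A$ of $d+1$ points cannot be shattered: if some concept contains it, then its proper subset $A_0$ is not a trace on $A$.

For the Littlestone dimension, consider the learner that predicts with $\overline A$, where $A$ is the set of positive points seen so far. It errs only on positive points. By Lemma~\ref{lem:samples}(a) it errs at most twice over any node. By (F2) it makes no further errors once it has seen positive points over $k+2$ nodes. So it makes at most $2(k+1)+1=2d-1$ mistakes. This proves (ii).

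\myparagraph{Incompressibility to $d-2$ Examples} Fix $\rho$ and $M$. Number the examples of each $T_s$ from $1$ to $M$. The examples of every $S_g$ are then indexed by $E\times[M]$. A \emph{template} is a sequence of at most $k$ indices together with a string of at most $M/8$ bits. There are at most $(nM+1)^k2^{M/8+1}$ templates. A template $\theta$ selects a message $\mu_\theta(g)$ for each $S_g$, and every $(k,\lfloor M/8\rfloor)$-message for $S_g$ arises in this way.

Fix $\theta$. Choose a team $\gamma$ that contains all the players occurring in $\theta$ and whose captain $e$ does not occur in $\theta$. Let $H$ be the subgroup of $G$ generated by the elements $(\gamma,i)$, $i\in[h]$, and let $g$ range over one left coset of $H$.

For each $y\in\gamma$ we have $H\subseteq G[\alpha_y]$, so the node $v_y(g)$ is constant. For each $y\ne e$ the homomorphism $s_y$ vanishes on $H$, so $s_y(g)$ is constant. It follows that the message $\mu_\theta(g)$ is constant on the coset. The node $v_e(g)$ is constant too, and hence so is the function
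\[
f:\Xi\to\{0,1\},\qquad f(\xi)=\rho\bigl(\mu_\theta(g)\bigr)\bigl(v_e(g),\xi\bigr).
\]
On the other hand $s_e$ maps $H$ onto $\Z_2^h$, so $s_e(g)$ takes every value equally often on the coset. The part of $S_g$ over $v_e(g)$ is $T_{s_e(g)}$. By Lemma~\ref{lem:samples}(c), the hypothesis $\rho(\mu_\theta(g))$ therefore makes fewer than $M/4$ errors on $S_g$ for at most a fraction $2e^{-M/8}$ of the coset.

The cosets partition $G$. Taking a union bound over templates, the fraction of $g\in G$ for which some $(k,\lfloor M/8\rfloor)$-message gives fewer than $M/4$ errors on $S_g$ is at most
\begin{equation}\label{eq:union}
4\,(nM+1)^k\,(2/e)^{M/8}.
\end{equation}
Since $n$ and $k$ are fixed, this tends to zero as $M\to\infty$. Property (iii) follows with $m=nM$ and $\varepsilon=1/(8n)$.
\end{proof}

\begin{remark}
The bound~\eqref{eq:union} holds for a uniformly random $g$, whatever $\rho$ is. So the lower bound also applies to schemes that use shared randomness and are required to succeed on each sample only with some fixed positive probability.
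\end{remark}

In model theory, a formula $\varphi(x;y)$ has \emph{uniform definability of types over finite sets with $k$ parameters} if there are finitely many formulas $\psi_i(y;z_1,\dots,z_k)$ with the following property. Every $\varphi$-type over a nonempty finite set $B$ is defined by some $\psi_i(y;b_1,\dots,b_k)$ with $b_1,\dots,b_k\in B$~\cite{ADHMS16}.

\begin{corollary}\label{cor:udtfs}
For every $k\ge1$ there is a structure with a stable formula $\varphi$, of VC density at most two, that does not have uniform definability of types over finite sets with $k$ parameters in any expansion of the structure.
\end{corollary}

\begin{proof}
Take the class of Theorem~\ref{thm:main} with $d=k+2$. Form the structure with sorts $C$ and $X$, and let $\varphi(x;y)$ say that the concept $x$ contains the point $y$. This formula is stable because the Littlestone dimension is finite. A uniform definition in any expansion would give a $(k,b)$-scheme with $b$ finite: send $b_1,\dots,b_k$ and the index $i$.
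\end{proof}

\section{An Application to Inembeddability}\label{sec:embed}

With side information available, the embedding approach to compression can be relaxed. It is enough to embed a class into a \emph{finite union} of compressible classes, since a bounded number of bits names the member of the union to be used. Theorem~\ref{thm:main} shows that small density does not make this possible. Its class lies in no finite union of classes of kernel number at most $d-2$. By~\cite{JL10}, these include all families definable with at most $d-2$ parameters in an o-minimal structure.

For finite unions of maximum classes, a simpler construction gives the exact dimension and needs only density one. Its concepts form pseudo-cubes of the kind used in~\cite{BCDMY22}. The additional ingredient is Proposition~\ref{prop:cliques}.

\begin{theorem}\label{thm:cover}
For every $d\ge2$ there is a class $D$ with $\VC(D)=d$ and $\dens(D)\le1$ that is not contained in any finite union of classes of VC dimension less than $d$. In particular, it embeds in no finite union of maximum classes of VC dimension less than $d$.
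\end{theorem}

\begin{proof}
For $q\ge1$ let $\Sigma=[d]\times[q]$, and for $y\in[d]$ let $\alpha_y=([d]\setminus\{y\})\times[q]$. Let $G$ be the $(2q+1)$-acyclic group of Theorem~\ref{thm:otto}. On the nodes of the coset graph, define the concepts
\[
c_g=\{v_y(g):y\in[d]\},\qquad g\in G .
\]
By~\eqref{eq:intersect}, distinct $g$ give distinct concepts. Call this class $D_q$, and let $D$ be the union of the classes $D_q$ on disjoint domains.

Every concept has $d$ points, so $\VC(D)\le d$. Every trace is a clique, so $\Pi_{D_q}(m)\le1+K_d\,m^{1+(d-1)/q}$. Summing over $q$, as after~\eqref{eq:growth}, gives $\dens(D)\le1$.

Suppose that $D$ is covered by $B$ classes, and choose $q$ with $2^q>dB$. One of the classes contains $c_g$ for all $g$ in a set $Y\subseteq G$ with $|Y|\ge|G|/B$. For $y\in[d]$ let $H_y=G[\{y\}\times[q]]$. This subgroup maps onto $\Z_2^q$, so it has at most $|G|/2^q$ left cosets.

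As long as some coset of some $H_y$ contains exactly one element of $Y$, delete that element. Each coset causes at most one deletion, so at most $d|G|/2^q<|G|/B$ elements are deleted. A nonempty set $Y'$ remains. For every $g\in Y'$ and every $y$, there is another element $g'\in Y'\cap gH_y$. Since $H_y\subseteq G[\alpha_t]$ for all $t\ne y$, the concept $c_{g'}$ is obtained from $c_g$ by replacing its node of index $y$ and keeping the rest.

Fix $g\in Y'$ and $I\subseteq[d]$. Make one such replacement for each $y\in I$ in turn. The resulting concept meets $c_g$ in exactly the nodes with index outside $I$. So the chosen class shatters $c_g$, and has VC dimension at least $d$. The case $B=1$ shows that $\VC(D)=d$.
\end{proof}

\section{Conclusion}\label{sec:conc}

The number of examples that a compression scheme must keep is not controlled by the growth rate of the class. A class of VC dimension at most $d$ can fall short of Sauer's bound by a factor of $m^{d-2-o(1)}$ and still need $d-1$ examples, whatever bounded side information is allowed. In the same way, a class of almost linear growth can resist every embedding into finitely many maximum classes of smaller dimension. So the classes of large deficiency singled out in~\cite{RRB14} cannot be handled by first reducing their dimension to a function of their density.

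Two questions are left open. Our incompressible classes have density at most two, and we do not know whether the kernel number is unbounded among classes of density one. More importantly, we do not know whether $\kappa(C)=O(\VC(C))$ for every class. This is a necessary step towards the Sample Compression conjecture, and Theorem~\ref{thm:main} shows that VC dimension cannot be replaced by VC density in it.

\begin{thebibliography}{99}\small

\bibitem{AHHM21} N.~Alon, S.~Hanneke, R.~Holzman, S.~Moran. A theory of PAC learnability of partial concept classes. FOCS, 2021.

\bibitem{ADHMS16} M.~Aschenbrenner, A.~Dolich, D.~Haskell, D.~Macpherson, S.~Starchenko. Vapnik--Chervonenkis density in some theories without the independence property, I. \emph{Trans. Amer. Math. Soc.} 368, 2016. arXiv:1109.5438.

\bibitem{BCIM26} F.~Benevides, A.~da Cunha, A.~Ibiapina, R.~Fernandes Moura. Quadratic lower bounds for recursive teaching, no-clash teaching and stable sample compression. arXiv:2612.21318, 2026.

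\bibitem{BCDMY22} N.~Brukhim, D.~Carmon, I.~Dinur, S.~Moran, A.~Yehudayoff. A characterization of multiclass learnability. FOCS, 2022.

\bibitem{Cai26} Y.~Cai, V.~Gupta, Y.~Jiang, C.~Liaw, A.~Mehta, S.~Moran, G.~Velegkas, D.~Wang, M.~K. Warmuth. Near-quadratic sample compression for all VC classes. arXiv:2611.25011, 2026.

\bibitem{CCHMY24} Z.~Chase, B.~Chornomaz, S.~Hanneke, S.~Moran, A.~Yehudayoff. Dual VC dimension obstructs sample compression by embeddings. arXiv:2405.17120, 2024.

\bibitem{E63} P.~Erd\H{o}s. On a problem in graph theory. \emph{Math. Gazette} 47, 1963.

\bibitem{EH66} P.~Erd\H{o}s, A.~Hajnal. On chromatic number of graphs and set-systems. \emph{Acta Math. Acad. Sci. Hungar.} 17, 1966.

\bibitem{FW95} S.~Floyd, M.~K. Warmuth. Sample compression, learnability, and the Vapnik--Chervonenkis dimension. \emph{Machine Learning} 21, 1995.

\bibitem{GH11} V.~Guingona, C.~D. Hill. On VC-density over indiscernible sequences. arXiv:1108.2554, 2011.

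\bibitem{HS26} S.~Hanneke, A.~Shaeiri. Proper sample compression requires exponential size. arXiv:2612.44200, 2026.

\bibitem{JS03} T.~Januszkiewicz, J.~\'Swi\k{a}tkowski. Hyperbolic Coxeter groups of large dimension. \emph{Comment. Math. Helv.} 78, 2003.

\bibitem{JL10} H.~R. Johnson, M.~C. Laskowski. Compression schemes, stable definable families, and o-minimal structures. \emph{Discrete Comput. Geom.} 43, 2010.

\bibitem{L88} N.~Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. \emph{Machine Learning} 2, 1988.

\bibitem{LW86} N.~Littlestone, M.~K. Warmuth. Relating data compression and learnability. Manuscript, 1986.

\bibitem{MY16} S.~Moran, A.~Yehudayoff. Sample compression schemes for VC classes. \emph{J. ACM} 63, 2016.

\bibitem{O12} M.~Otto. Highly acyclic groups, hypergraph covers, and the guarded fragment. \emph{J. ACM} 59, 2012.

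\bibitem{O18} M.~Otto. Acyclicity in finite groups and groupoids. arXiv:1806.08664.

\bibitem{P24} C.~Pabbaraju. Multiclass learnability does not imply sample compression. ALT, 2024.

\bibitem{RRB14} J.~H. Rubinstein, B.~I.~P. Rubinstein, P.~L. Bartlett. Bounding embeddings of VC classes into maximum classes. arXiv:1401.7388, 2014.

\bibitem{S72} N.~Sauer. On the density of families of sets. \emph{J. Combin. Theory Ser. A} 13, 1972.

\bibitem{SS72} S.~Shelah. A combinatorial problem; stability and order for models and theories in infinitary languages. \emph{Pacific J. Math.} 41, 1972.

\bibitem{VC71} V.~N. Vapnik, A.~Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. \emph{Theory Probab. Appl.} 16, 1971.

\bibitem{ZRL26} J.~Zhou, H.~Rong, C.~Lin. Length-sensitive sample compression for finite VC classes. arXiv:2612.25653, 2026.

\end{thebibliography}

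\end{document}
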